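\documentclass[11pt]{article}
\usepackage[scale=.72,centering]{geometry}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}

\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{defn}[equation]{Definition}
\newtheorem{opqu}[equation]{Open Question}
\renewcommand{\labelenumi}{(\alph{enumi})}

\newcommand{\PF}{\noindent\textsc{Proof}: }
\newcommand{\QED}{\hfill$\Box$\medskip}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\Sat}{\mathsf{Sat}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Thin}{\mathsf{Thin}}
\newcommand{\ESO}{\mathsf{ESO}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\rs}{{\upharpoonright}}

\title{Quantified preference logic over the continuum}
\author{Claude}
\date{Autonomous unpublished manuscript}

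\begin{document}
\maketitle

\begin{abstract}\noindent
The quantified preference logic of \citet{OW} is studied over a domain of the
cardinality $\cc$ of the continuum, in a finite relational signature with a
unary predicate. Theorems of Vaught and Shelah imply that the validities are
effectively enumerable if $\cc=\aleph_1$ or $\cc>\aleph_\omega$. For each
remaining value $\cc=\aleph_n$, $2\le n<\omega$, we show it consistent that
satisfiability attains its upper bound, the existential second-order theory
of the ordinal $\cc$, while encoding any set of integers given in the ground
model. The same holds for the set of first-order sentences with a model of
size $\aleph_n$ in which a designated predicate is countable.
\end{abstract}

\section{Introduction}

\citet{OW} add to predicate calculus a connective $\succeq$ that compares two
formulas by the real-valued utilities of worlds chosen to represent them.
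Suppose, for example, that the individuals are the possible settings of a
thermostat, and that $Px$ says that the dial points to $x$. Then
$\exists x\forall y\,(Px\succeq Py)$ says that some setting is best. Someone
who uses the logic in this way knows that the domain is an interval of real
numbers. She wants the principles that hold over \emph{that} domain, whatever
the worlds and utilities may be.

When the domain is free to vary, Osherson and Weinstein prove that the valid
formulas are effectively enumerable (their Propositions 18 and 19). They also
exhibit a sentence that forces the domain to be countable (their Proposition
15), so the validities over the continuum are different. Our purpose is to
determine how far their enumerability theorem extends to this setting.

It extends when $\cc=\aleph_1$ and when $\cc>\aleph_\omega$. This follows
from classical two-cardinal theorems once the right translation is in hand.
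Our main result concerns all the other values, $\cc=\aleph_n$ with
$2\le n<\omega$. For each of them we construct a computable sequence of
sentences whose satisfiability over the continuum can be switched on and off
independently by forcing. Hence the validities can have arbitrarily high
Turing degree. Moreover, the switches can be set so that satisfiability is as
hard as existential second-order truth in the ordinal $\cc$, which is always
an upper bound. One unary predicate, one utility scale, and modal depth one
suffice. No large cardinals are used.

The closest earlier work is \citet{Sh604}, which shows that countable
compactness can fail for two-cardinal models of type $(\aleph_n,\aleph_0)$,
including $n=2$. Failures of compactness bear on axiomatizability
\citep[see][]{SV}, so we claim no priority for the bare consistency of a
non-enumerable two-cardinal logic. What is added here is the independent
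sequence and its consequences for the degree of the logic. In a remark after
his Definition 2.1, Shelah expresses the hope that a certain sequence of
partition properties is independent. We obtain independence for different
sentences, by a different forcing. \citet{KWW} prove non-axiomatizability for
Stalnaker's quantified conditional logic, whose selection functions obey
special constraints. Ours obey none. Further debts are noted where they arise.

We begin with the logic and the statement of the results, and then pass to
two-cardinal models, where the construction takes place.

\section{Language and semantics}

\subsection{Formulas and models}

Fix a signature $(\mathbb{L},\mathbb{U})$. Throughout, $\mathbb{L}$ is a
finite set of predicates that includes a unary $P$, and $\mathbb{U}$ is a
finite nonempty set of utility indices. Formulas are generated as in
first-order logic with identity, with an extra binary connective $\succeq_X$
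for each $X\in\mathbb{U}$. The following is the semantics of \citet{OW}.

\begin{defn}
A \emph{model} is a tuple $\mathcal{M}=\langle D,\WW,t,u,s\rangle$ in which:
\begin{enumerate}
\item $D$ (the domain) and $\WW$ (the worlds) are nonempty sets;
\item $t$ interprets $\mathbb{L}$ over $D$ at each world;
\item $u_X\colon\WW\to\mathbb{R}$ for each $X\in\mathbb{U}$;
\item $s(w,A)\in A$ for each $w\in\WW$ and nonempty $A\subseteq\WW$.
\end{enumerate}
\end{defn}

Under an assignment $d$, a formula $\theta$ expresses a set
$\theta[\mathcal{M},d]$ of worlds. The first-order clauses are applied world
by world. A world $w$ satisfies $\theta\succeq_X\psi$ iff
$\theta[\mathcal{M},d]$ and $\psi[\mathcal{M},d]$ are both nonempty and
\[
u_X(s(w,\theta[\mathcal{M},d]))\ \ge\ u_X(s(w,\psi[\mathcal{M},d])).
\]
An omitted subscript refers to one fixed index. We write $\theta\prec\psi$
for $(\psi\succeq\theta)\wedge\neg(\theta\succeq\psi)$, and $\lozenge\theta$
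for $\theta\succeq\theta$. Thus $\lozenge\theta$ says that $\theta$ holds at
some world. Call a sentence \emph{simple} if it uses no predicate other than
$P$ and identity, uses only the fixed index, and has no nested occurrences of
$\succeq$.

\subsection{Fixing the domain}

\begin{defn}
Let $\kappa$ be an infinite cardinal.
\begin{enumerate}
\item $\Sat(\kappa)$ is the set of sentences true at some world of some model
with $|D|=\kappa$.
\item $\Val(\kappa)$ is the set of sentences $\varphi$ with
$\neg\varphi\notin\Sat(\kappa)$.
\item $\ESO(\kappa)$ is the set of existential second-order sentences true in
the well-ordering $\langle\kappa,<\rangle$. Relations of any arity may be
quantified.
\end{enumerate}
\end{defn}

Write $\le_m$ and $\equiv_m$ for many-one reducibility and equivalence. First
come the upper bounds.

\begin{prop}\label{upper}
Let $\kappa$ be infinite.
\begin{enumerate}
\item $\Sat(\kappa)\le_m\ESO(\kappa)$.
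\item If $\kappa\le\aleph_1$ or $\aleph_\omega\le\kappa\le\cc$, then
$\Val(\kappa)$ is effectively enumerable.
\end{enumerate}
\end{prop}

The main result shows that for $\kappa=\cc$, the bound in (a) can be attained
at every value of the continuum that (b) leaves out.

\begin{prop}\label{main}
Assume the continuum hypothesis \textup{(CH)}. Let $2\le n<\omega$ and
$Y\subseteq\omega$. There is a cardinal-preserving forcing extension in which
\[
\cc=\aleph_n,\qquad Y\le_m\Sat(\cc),\qquad \Sat(\cc)\equiv_m\ESO(\cc).
\]
The reductions to $\Sat(\cc)$ use only simple sentences.
\end{prop}

CH can be forced without adding reals, so assuming it does not restrict $Y$.
True arithmetic reduces to $\ESO(\cc)$, by existentially quantifying addition
and multiplication on the finite ordinals. We therefore have:

\begin{cor}
If $\cc=\aleph_1$ or $\cc>\aleph_\omega$, then $\Val(\cc)$ is effectively
enumerable. If ZFC is consistent and $2\le n<\omega$, then it is consistent
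with ZFC that $\cc=\aleph_n$ and $\Val(\cc)$ is not arithmetical.
\end{cor}

Proposition \ref{main} is proved in Sections \ref{thinSec}--\ref{fixSec}, and
Proposition \ref{upper} in the Appendix.

\section{Utilities and countable predicates}\label{thinSec}

For questions of cardinality, requiring utilities to be real has the same
effect as requiring one predicate to be countable.

\begin{defn}
A first-order structure with a designated unary predicate $U$ is \emph{thin}
if $U$ denotes a countable (possibly finite) set. $\Thin(\kappa)$ is the set
of first-order sentences, in arbitrary finite vocabularies containing $U$,
that have a thin model of size $\kappa$.
\end{defn}

\begin{prop}\label{trans}
$\Sat(\kappa)\equiv_m\Thin(\kappa)$ for every infinite $\kappa$, by
reductions that do not depend on $\kappa$. The reduction to $\Sat(\kappa)$
produces simple sentences.
\end{prop}

\PF
The reduction to $\Thin(\kappa)$ adds a countable dense set to a first-order
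translation of the kind used in the Appendix of \citet{OW}. Let $\varphi$ be
given. Take three sorts, for individuals, worlds and values, and regard them
as parts of one universe. Give each predicate of $\mathbb{L}$ an extra world
argument. Add functions $u_X$ from worlds to values, a relation $<$ and a
predicate $U$ on values, and a world-valued function $s_\theta(w,\bar x)$ for
each subformula $\theta(\bar x)$ of $\varphi$. Define $\theta^*(w,\bar x)$ by
the evident first-order clauses, with $(\theta\succeq_X\psi)^*$ being
\[
\exists v\,\theta^*(v,\bar x)\ \wedge\ \exists v\,\psi^*(v,\bar y)\ \wedge\
u_X(s_\theta(w,\bar x))\ge u_X(s_\psi(w,\bar y)).
\]
The image of $\varphi$ is the conjunction of $\exists w\,\varphi^*(w)$ with
the universal closures of the following. Here $\theta,\psi$ range over
subformulas of $\varphi$, and the tuples $\bar x,\bar y$ in (b) are disjoint.
\begin{enumerate}
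\item $\theta^*(v,\bar x)\rightarrow\theta^*(s_\theta(w,\bar x),\bar x)$.
\item $\forall v\,(\theta^*(v,\bar x)\leftrightarrow\psi^*(v,\bar y))
\rightarrow s_\theta(w,\bar x)=s_\psi(w,\bar y)$.
\item The values are linearly ordered by $<$, and a member of $U$ lies
strictly between any two of them.
\item A further function maps the individuals onto the whole universe.
\end{enumerate}
A model satisfying $\varphi$ with $|D|=\kappa$ gives a structure for
$\exists w\,\varphi^*$ and (a)--(c), with the reals as values and the
rationals as $U$. Take an elementary substructure of size $\kappa$ containing
$D$, and expand it to satisfy (d).

Conversely, a thin model of size $\kappa$ has $\kappa$ individuals by (d). If
$c_0,c_1,\dots$ list $U$, then $a\mapsto\sum\{2^{-i}\mid c_i<a\}$ embeds the
values in $\mathbb{R}$. By (a) and (b), the $s_\theta$ define a single
selection function on the nonempty sets of the form
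$\{v\mid\theta^*(v,\bar a)\}$. Extend it arbitrarily to the other nonempty
sets of worlds. Induction on subformulas shows that $\theta$ and $\theta^*$
hold at the same worlds, so $\varphi\in\Sat(\kappa)$.

For the other reduction, let $\sigma$ be first-order. We may suppose that its
symbols are predicates of positive arity. In the manner of \citet{Kripke},
call $x$ and $y$ \emph{adjacent} if $x\ne y\wedge\lozenge(Px\wedge Py)$.
Introduce \emph{marker} variables $m$ and $m_{R,i}$, where $R$ is a predicate
in the vocabulary of $\sigma$, of arity $l$ say, and $1\le i\le l$. Let $N$
be the set of neighbors of $m$. For $x_1,\dots,x_l\in N$, a
\emph{certificate} for $Rx_1\dots x_l$ is a path $z_1,\dots,z_l$ in which
$z_i$ is adjacent to both $x_i$ and $m_{R,i}$. Let $\delta(x)$ say that
$x\in N$ and $Ux$ has a certificate. The image of $\sigma$ is the simple
sentence asserting that there are markers such that:
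\begin{itemize}
\item[(i)] $N$ is nonempty, and satisfies $\sigma$ when each $R\bar x$ is
read as ``$R\bar x$ has a certificate'';
\item[(ii)] each $R\bar x$ has at most one certificate, and every individual
is a marker, belongs to $N$, or lies on a certificate;
\item[(iii)] $\forall x\,(\delta(x)\rightarrow(Px\prec\neg Px))$;
\item[(iv)] $\forall xy\,((\delta(x)\wedge\delta(y)\wedge x\ne y)\rightarrow
((\neg Px\prec Py)\vee(\neg Py\prec Px)))$.
\end{itemize}
Suppose that this holds at a world, with $|D|=\kappa$. Then $|N|=\kappa$ by
(ii). For each $a$ satisfying $\delta$, take the open interval between the
utilities of the worlds selected for $Pa$ and $\neg Pa$. By (iii) and (iv)
these intervals are nonempty and pairwise disjoint, so there are countably
many. Thus (i) provides a thin model of $\sigma$ of size $\kappa$.

Conversely, start from such a thin model, with universe $N$. Add the markers
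and a fresh path for each true $R\bar a$, with just the edges called for
above. The resulting graph has a vertex set $D$ of size $\kappa$ and
satisfies (i) and (ii). Let the worlds be the pairs $(e,i)$, where $i<\omega$
and $e\subseteq D$ is empty, a singleton, or an edge. At $(e,i)$, give $P$
the extension $e$ and let the utility be $i$. Then adjacency is the edge
relation. The propositions expressed by $Pa$ and $\neg Pa$, for $a\in D$, are
all distinct. List $U$ without repetition as $a_0,a_1,\dots$, and select
$(\{a_i\},2i)$ for $Pa_i$ and $(\emptyset,2i+1)$ for $\neg Pa_i$. This
secures (iii) and (iv). The rest of the model is arbitrary.
\QED

\section{Vetoes}

\subsection{Ruling out one answer}

Suppose that an agent ranks a set of alternatives, and that we put $k$
pairwise comparisons to her. Instead of predicting her answers, we try only
to name one pattern of answers, from a short list, that she will \emph{not}
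give. The idea of excluding one pattern is borrowed from the theory of
approximable sets \citep{BKS}.

Let $K=\{5,6,7,\dots\}$. For $k\in K$, view the integers modulo $k$ as a
cycle $\ZZ_k$ with \emph{edges} $e_r=\{r,r+1\}$, $r\in\ZZ_k$. The edges make
up our short list.

\begin{defn}
Let $L$ be a linear order and $k\in K$.
\begin{enumerate}
\item The \emph{outcome} of $\bar a=(a_0,\dots,a_{2k-1})\in L^{2k}$ is
$\out(\bar a)=\{i<k\mid a_{2i}<a_{2i+1}\}$, regarded as a subset of $\ZZ_k$.
\item A \emph{$k$-veto} on $L$ is a map $f\colon L^{2k}\to\ZZ_k$ with
$\out(\bar a)\ne e_{f(\bar a)}$ for all $\bar a$.
\item The veto $f$ is \emph{representable} if there are
$g\colon\omega^{2k}\to\ZZ_k$ and sequences $x_a\in\omega^\omega$, $a\in L$,
such that for every $\bar a\in L^{2k}$,
\[
f(\bar a)=g(x_{a_0}(m),\dots,x_{a_{2k-1}}(m))
\quad\text{for all but finitely many }m.
\]
\end{enumerate}
\end{defn}

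Every order has vetoes. If $L$ has a real utility function $u$, it has
representable ones, since the integers $\lfloor 2^m u(a)\rfloor$ eventually
settle each comparison. A representable veto is thus a weak substitute for a
utility function. We shall ask whether the ordinal $\omega_n$, which has no
utility function for $n\ge1$, has this substitute.

\subsection{Expressing representability}

\begin{lem}\label{sentence}
From $n\ge2$ and $k\in K$ one can compute a first-order sentence
$\sigma_{n,k}$ such that, provably in ZFC, $\sigma_{n,k}\in\Thin(\aleph_n)$
iff $\omega_n$ has a representable $k$-veto.
\end{lem}

\PF
The vocabulary has $<$, unary predicates $U_0=U,U_1,\dots,U_n$, binary
functions $b_0,\dots,b_{n-1}$ and $x$, and $2k$-ary predicates $G_r$ for
$r\in\ZZ_k$. The sentence says:
\begin{enumerate}
\item $<$ linearly orders the universe, $U_n$ is the universe, and $U$ is
nonempty with no greatest member;
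\item for $i<n$ and $a\in U_{i+1}$, the function $b_i(a,\cdot)$ injects
$\{c\in U_{i+1}\mid c<a\}$ into $U_i$;
\item $x$ takes values in $U$, and the $G_r$ partition $U^{2k}$;
\item for every $\bar a$ there is $r\in\ZZ_k$ such that
$\out(\bar a)\ne e_r$ and $G_r(x(a_0,m),\dots,x(a_{2k-1},m))$ holds for all
sufficiently large $m\in U$.
\end{enumerate}
A representable veto on $\omega_n$ yields a model with $U_i=\omega_i$.

Now take any thin model of size $\aleph_n$. If $\lambda$ is infinite, a
linear order in which each point has at most $\lambda$ predecessors has size
at most $\lambda^+$. So (b) gives $|U_i|\le\aleph_i$ by induction, and each
point of the model has at most $\aleph_{n-1}$ predecessors. Consequently
there is an increasing sequence $\langle a_\alpha\mid\alpha<\omega_n\rangle$.
Choose $m_0<m_1<\cdots$ cofinal in $U$, and put $x_\alpha(i)=x(a_\alpha,m_i)$.
Identify $U$ with $\omega$ by any bijection, and let $g$ have value $r$ on
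$G_r$. By (d), these represent a $k$-veto on $\omega_n$.
\QED

\subsection{Cycles of different lengths}

The next lemma is the reason that vetoes of different lengths can be
controlled separately.

\begin{lem}\label{cycle}
Let $j,k\in K$ be distinct. For $i\in\ZZ_j$, let $C_i\subseteq\ZZ_k$ be
$\emptyset$, $\ZZ_k$, an edge, or the complement of an edge. Then some edge
$e_v$ of $\ZZ_j$ differs from $\{i\in\ZZ_j\mid r\in C_i\}$ for every
$r\in\ZZ_k$.
\end{lem}

\PF
Otherwise there is $\rho\colon\ZZ_j\to\ZZ_k$ with
$\{i\mid\rho(v)\in C_i\}=e_v$ for all $v$. The $e_v$ are distinct, so $\rho$
is injective. Also,
\[
\rho^{-1}[C_i]=\{v\mid i\in e_v\}=\{i-1,i\}.
\]
Hence $C_i$ is neither $\emptyset$ nor $\ZZ_k$. Nor is it the complement of
an edge, whose preimage has at least $j-2\ge3$ members. So $C_i$ is an edge,
and equals $\{\rho(i-1),\rho(i)\}$. Thus $\rho$ exhibits a cycle of length
$j$ as a subgraph of a cycle of length $k$, which requires $j=k$.
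\QED

\section{Independence}

Assume CH in the ground model $V$, fix $2\le n<\omega$, and put
$\kappa=\omega_n$. By Hausdorff's formula, $\aleph_i^{\aleph_0}=\aleph_i$ for
$1\le i<\omega$. We force twice. The first step adds a generic $j$-veto on
$\kappa$ for every $j\in K$. The second makes a chosen set of them
representable. The general facts about forcing that we use are in
\citet{Kunen80}.

\subsection{Generic vetoes}

A condition of the first forcing is a countable partial function $p$ on
$\bigcup_{j\in K}\kappa^{2j}$ such that $p(\bar a)\in\ZZ_j$ and
$\out(\bar a)\ne e_{p(\bar a)}$ whenever $\bar a\in\kappa^{2j}$ is in its
domain. Conditions are ordered by reverse inclusion. This forcing is
countably closed, and it has the $\aleph_2$-chain condition by CH and the
$\Delta$-system lemma. So it preserves cardinals, CH, and
$\kappa^{\aleph_0}=\kappa$. Let $V_1$ be a generic extension, and let $f_j$
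be the $j$-veto added.

The following lemma finds $k$ configurations, one for each edge of $\ZZ_k$,
that the vetoes of other lengths cannot tell apart.

\begin{lem}\label{copies}
In $V_1$, let $k\in K$, let $c\colon\kappa\to\omega_1$, and let
$b_\xi\colon\omega\to\kappa$ be injective for each $\xi<\kappa$. There are
ordinals $\xi(r,i)<\kappa$, for $r\in\ZZ_k$ and $i<2k$, on which $c$ is
constant, such that the following hold for every $r$, where
$B^r=\bigcup_{i<2k}\ran(b_{\xi(r,i)})$.
\begin{enumerate}
\item $\out(\xi(r,0),\dots,\xi(r,2k-1))=e_r$.
\item There is a bijection $h_r\colon B^0\to B^r$ with
$h_r\circ b_{\xi(0,i)}=b_{\xi(r,i)}$ for all $i<2k$, and with
$f_j(h_r\bar a)=f_j(\bar a)$ for all $j\in K\setminus\{k\}$ and
$\bar a\in(B^0)^{2j}$.
\end{enumerate}
\end{lem}

\PF
Work in $V$, below a condition $p$ forcing that given names for $c$ and
$\langle b_\xi\rangle$ satisfy the hypothesis. It suffices to extend $p$ to a
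condition forcing the conclusion. For each $\xi<\kappa$ choose $p_\xi\le p$
that decides $c(\xi)$ and all of $b_\xi$. We use the same letters for the
decided values. Extending $p_\xi$ if necessary, arrange that its domain is
$\bigcup_{j\in K}E_\xi^{2j}$ for a countable set
$E_\xi\supseteq\ran(b_\xi)$.

When $\xi$ has cofinality $\omega_1$, the set $E_\xi\cap\xi$ is bounded in
$\xi$. By Fodor's lemma and $\aleph_{n-1}^{\aleph_0}<\kappa$, there is
$I\subseteq\kappa$ of size $\kappa$ on which $E_\xi\cap\xi$ is a fixed set
$R$. Shrink $I$ so that $E_\xi\subseteq\eta$ whenever $\xi<\eta$ are in $I$.
Call $T_\xi=E_\xi\setminus R$ the \emph{tail} of $\xi$. For $\xi<\eta$ in
$I$, all of $R$ lies below $T_\xi$, and all of $T_\xi$ lies below $T_\eta$.

By CH, there are at most $\aleph_1$ isomorphism types of the structures
$\langle E_\xi,<,p_\xi,b_\xi(0),b_\xi(1),\dots\rangle$. As $\kappa$ is
regular and exceeds $\aleph_1$, we may assume that the decided value $c(\xi)$
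is constant on $I$, and that for $\xi,\eta\in I$ the order isomorphism
$E_\xi\to E_\eta$ carries $p_\xi$ to $p_\eta$ and $b_\xi$ to $b_\eta$. It
fixes the common initial segment $R$ pointwise. Hence $p_\xi$ and $p_\eta$
agree on their common domain.

Choose $2k^2$ distinct members $\xi(r,i)$ of $I$, labeled so that for each
$r$:
\begin{itemize}
\item both of $\xi(r,2l),\xi(r,2l+1)$ lie below both of
$\xi(r,2l'),\xi(r,2l'+1)$ when $l<l'<k$;
\item $\xi(r,2l)<\xi(r,2l+1)$ iff $l\in e_r$.
\end{itemize}
This gives (a). Put $E^r=\bigcup_{i<2k}E_{\xi(r,i)}$. The order isomorphisms
$E_{\xi(0,i)}\to E_{\xi(r,i)}$ combine to form a bijection
$h_r\colon E^0\to E^r$, and $h_0$ is the identity. For $\alpha,\beta\in E^0$
let
\[
C(\alpha,\beta)=\{r\in\ZZ_k\mid h_r(\alpha)<h_r(\beta)\}.
\]
If $\alpha\in T_{\xi(0,2l)}$ and $\beta\in T_{\xi(0,2l+1)}$, this set is the
edge $\{l-1,l\}$. If the two tails are interchanged, it is the complement of
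that edge. In every other case the comparison does not depend on $r$, so the
set is $\emptyset$ or $\ZZ_k$.

Call a tuple from $E^0$ \emph{mixed} if it meets at least two tails. Let
$j\in K\setminus\{k\}$ and let $\bar a\in(E^0)^{2j}$ be mixed. Lemma
\ref{cycle}, applied to $C_i=C(a_{2i},a_{2i+1})$, provides
$v(\bar a)\in\ZZ_j$ such that
\begin{equation}\label{legal}
\out(h_r\bar a)\ne e_{v(\bar a)}\quad\text{for every }r\in\ZZ_k.
\end{equation}
Let $q$ be the union of the $p_{\xi(r,i)}$, extended by setting
$q(h_r\bar a)=v(\bar a)$ for all such $j$ and $\bar a$ and all $r$. No tuple
receives two values. Indeed, $h_r\bar a$ meets two tails, so it is in the
domain of no $p_{\xi(r',i)}$. Moreover each $h_r$ is injective, and different
values of $r$ use disjoint tails. By (\ref{legal}), $q$ is a condition, and
$q\le p$.

For $j\ne k$ we have $q(h_r\bar a)=q(\bar a)$ for all $\bar a\in(E^0)^{2j}$.
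For mixed tuples this holds by construction. Any other tuple lies in a single
$E_{\xi(0,i)}$, where $h_r$ carries $p_{\xi(0,i)}$ to $p_{\xi(r,i)}$. So $q$
forces that the restrictions of the $h_r$ to $B^0$ satisfy (b).
\QED

\subsection{Representing the chosen vetoes}

From now on we work in $V_1$. The second forcing is a version of the familiar
one that embeds a structure into a reduced power by finite approximations.

For $j\in K$, let $\langle\omega,g_j\rangle$ be the Fra\"{\i}ss\'e limit of
the finite sets equipped with a coloring of their $2j$-tuples by $\ZZ_j$. An
\emph{embedding} is an injection that preserves colors. We need only the
\emph{extension property}: if $F$ is a finite colored set and
$F_0\subseteq F$ (possibly empty), then every embedding of $F_0$ into
$\langle\omega,g_j\rangle$ extends to an embedding of $F$.

\begin{defn}
Let $B\subseteq\kappa$.
\begin{enumerate}
\item For $j\in K$, the conditions of $\QQ_j(B)$ are the triples $(F,l,x)$
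with $F\subseteq B$ finite, $l<\omega$, and $x\colon F\times l\to\omega$. We
put $(F',l',x')\le(F,l,x)$ if $F\subseteq F'$, $l\le l'$, $x\subseteq x'$,
and for $l\le m<l'$ the map $\alpha\mapsto x'(\alpha,m)$ embeds
$\langle F,f_j\rs F^{2j}\rangle$ into $\langle\omega,g_j\rangle$.
\item For $A\subseteq K$, $\QQ_A(B)$ is the finite-support product of the
$\QQ_j(B)$, $j\in A$. We write $\QQ_A$ for $\QQ_A(\kappa)$.
\end{enumerate}
\end{defn}

The definition of $\QQ_A(B)$ mentions the vetoes $f_j$, $j\in A$, but makes
no other use of the ordering of $B$.

\begin{lem}\label{basic}
Let $A\subseteq K$.
\begin{enumerate}
\item $\QQ_A$ has the countable chain condition.
\item $\QQ_A(B)$ is a complete subforcing of $\QQ_A$ for every
$B\subseteq\kappa$.
\item The trivial condition of $\QQ_A$ decides every statement whose
parameters lie in $V_1$.
\item $\QQ_A$ forces that $f_j$ is representable for each $j\in A$. If
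$A\ne\emptyset$, it forces $\cc=\kappa$.
\end{enumerate}
\end{lem}

\PF
(a) By the $\Delta$-system lemma, among uncountably many conditions there are
two with the same support such that, in each coordinate, the lengths $l$ are
equal and the functions $x$ agree on their common domain. Their
coordinatewise union extends both.

(b) We may argue one coordinate at a time. For $q=(F,l,x)$, let $q\rs B$ be
its restriction to $F\cap B$, with the same $l$. Restriction preserves the
ordering and is the identity on $\QQ_j(B)$. So conditions incompatible in
$\QQ_j(B)$ are incompatible in $\QQ_j(\kappa)$. It remains to check that any
$q'=(F',l',x')\le q\rs B$ in $\QQ_j(B)$ is compatible with $q$. For each $m$
with $l\le m<l'$, extend the embedding $x'(\cdot,m)$ of $F\cap B$ to an
embedding of $F$. Since $F\setminus B$ is disjoint from $F'$, these
extensions together with $x$ and $x'$ define a function on
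$(F\cup F')\times l'$. It gives a condition below both $q$ and $q'$.

(c) A point can be added to $F$ with arbitrary values below $l$, and $l$ can
be increased by the extension property. So any two conditions have extensions
$q,q'$ with the same support and the same $F$ and $l$ in each coordinate.
Overwriting the values on these sets $F\times l$ is an isomorphism from the
cone below $q$ to the cone below $q'$. Hence $q$ and $q'$ cannot force
opposite statements about members of $V_1$.

(d) By the first sentence of the proof of (c), coordinate $j$ of the generic
filter defines sequences $x_\alpha\in\omega^\omega$ for all $\alpha<\kappa$.
A condition whose $j$th coordinate is $(F,l,x)$ forces the representing
equation for every tuple from $F$ and every $m\ge l$. Embeddings are
injective, so the $x_\alpha$ are distinct and $\cc\ge\kappa$. The reverse
inequality follows from (a) and $|\QQ_A|^{\aleph_0}=\kappa$.
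\QED

\subsection{The remaining lengths}

We must show that for $k\notin A$, no $k$-veto at all becomes representable.
The proof is an isomorphism-of-names argument of the kind that
\citet{Kunen68} used for Cohen reals. Lemma \ref{copies} supplies the
isomorphisms.

\begin{prop}\label{indep}
Let $A\subseteq K$ be nonempty. Over $V_1$, the forcing $\QQ_A$ preserves
cardinals and forces
\[
\cc=\aleph_n\quad\text{and}\quad
\{k\in K\mid\sigma_{n,k}\in\Thin(\aleph_n)\}=A.
\]
\end{prop}

\PF
In view of Lemmas \ref{sentence} and \ref{basic}, it suffices to refute the
supposition that for some $k\in K\setminus A$, a condition forces that
$\kappa$ has a representable $k$-veto. By Lemma \ref{basic}(c), the trivial
condition then forces this. Choose names $\dot g$ and $\dot y_\xi$,
$\xi<\kappa$, that are forced to represent such a veto. Each names a subset
of a fixed countable set, so we may take them to be nice names. By Lemma
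\ref{basic}(a), each involves only countably many conditions.

For every $\xi$ choose an injection $b_\xi\colon\omega\to\kappa$ such that
both $\dot g$ and $\dot y_\xi$ are $\QQ_A(\ran(b_\xi))$-names. In the
conditions occurring in the pair $(\dot g,\dot y_\xi)$, relabel each point
$b_\xi(m)$ as $m$. The result is a hereditarily countable set. By CH there
are $\aleph_1$ such sets, so we may code the result by an ordinal
$c(\xi)<\omega_1$.

Apply Lemma \ref{copies} to $k$, $c$ and the $b_\xi$. Since $k\notin A$, the
bijection $h_r$ preserves $f_j$ for every $j\in A$. It therefore induces an
isomorphism of $\QQ_A(B^0)$ onto $\QQ_A(B^r)$. Because
$h_r\circ b_{\xi(0,i)}=b_{\xi(r,i)}$ and $c(\xi(0,i))=c(\xi(r,i))$, this
isomorphism sends $\dot y_{\xi(0,i)}$ to $\dot y_{\xi(r,i)}$, and sends
$\dot g$ to itself.

For $r,v\in\ZZ_k$, let $\Lambda(r,v)$ be the statement
\[
\dot g(\dot y_{\xi(r,0)}(m),\dots,\dot y_{\xi(r,2k-1)}(m))=v
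\quad\text{for all but finitely many }m.
\]
It is arithmetical in the objects named. So by Lemma \ref{basic}(b), $\QQ_A$
forces $\neg\Lambda(r,v)$ iff $\QQ_A(B^r)$ does.

The tuple $(\xi(r,0),\dots,\xi(r,2k-1))$ has outcome $e_r$, so no veto
assigns it the value $r$. Hence $\QQ_A$ forces $\neg\Lambda(r,r)$, and so
does $\QQ_A(B^r)$. By the isomorphism, $\QQ_A(B^0)$ forces
$\neg\Lambda(0,r)$, and so does $\QQ_A$. This holds for every $r\in\ZZ_k$.
But representability requires $\Lambda(0,r)$ to hold for some $r$.
\QED

\section{Attaining the upper bound}\label{fixSec}

Proposition \ref{indep} lets us write any set from the ground model into
$\Thin(\cc)$. We now wish to write in $\ESO(\cc)$ as computed in the final
model, and this theory depends on what is written. The dependence is
monotone, so there is a fixed point.

\medskip\noindent\textsc{Proof of Proposition \ref{main}}:
Work in $V_1$. Let $\varepsilon_0,\varepsilon_1,\dots$ effectively list the
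existential second-order sentences in the vocabulary $\{<\}$. For
$A\subseteq K$ define
\[
T(A)=\{i\mid\QQ_A\text{ forces that }\langle\kappa,<\rangle\models
\varepsilon_i\}.
\]
If $A\subseteq A'$ then $\QQ_{A'}\cong\QQ_A\times\QQ_{A'\setminus A}$.
Relations on $\kappa$ that witness $\varepsilon_i$ continue to witness it in
any further extension. Hence $T(A)\subseteq T(A')$. It follows that
\[
\Phi(A)=\{5\}\ \cup\ \{2i+6\mid i\in Y\}\ \cup\ \{2i+7\mid i\in T(A)\}
\]
is a monotone operator on the subsets of $K$. By the Knaster--Tarski theorem,
$\Phi(A)=A$ for some $A$. This $A$ is nonempty since it contains $5$.

Pass to a $\QQ_A$-generic extension of $V_1$. It has the same cardinals as
$V$, and satisfies $\cc=\kappa=\aleph_n$. By Lemma \ref{basic}(c) and
Proposition \ref{indep}, the following hold there for all $i$:
\begin{align*}
\varepsilon_i\in\ESO(\cc)&\iff i\in T(A)\iff 2i+7\in A
   \iff\sigma_{n,2i+7}\in\Thin(\cc),\\
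i\in Y&\iff 2i+6\in A\iff\sigma_{n,2i+6}\in\Thin(\cc).
\end{align*}
By Proposition \ref{trans}, both $\ESO(\cc)$ and $Y$ reduce to $\Sat(\cc)$ by
way of simple sentences. Proposition \ref{upper}(a) gives
$\Sat(\cc)\le_m\ESO(\cc)$.
\QED

The result can be stated without reference to preference.

\begin{cor}
Assume CH, and let $2\le n<\omega$ and $Y\subseteq\omega$. In some
cardinal-preserving extension with $\cc=\aleph_n$,
\[
Y\le_m\Thin(\aleph_n)\equiv_m\ESO(\aleph_n).
\]
\end{cor}

The restriction to $n\ge2$ is necessary, by Propositions \ref{upper}(b) and
\ref{trans}. We have not shown that $\cc=\aleph_2$ \emph{implies} that
$\Val(\cc)$ fails to be enumerable. Our models are built by leaving some
vetoes unrepresented, which suggests asking what happens under a forcing
axiom.

\begin{opqu}
Does Martin's Axiom with $\cc=\aleph_2$ decide whether $\Val(\cc)$ is
effectively enumerable?
\end{opqu}

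\section*{Appendix}

Here we prove Proposition \ref{upper}. By Proposition \ref{trans}, we may
work with $\Thin(\kappa)$ in place of $\Sat(\kappa)$.

For (a), note that a thin structure of size $\kappa$ has a copy with universe
$\kappa$ in which $U\subseteq\omega$. The set $\omega$ is first-order
definable in $\langle\kappa,<\rangle$. Given $\sigma$, rename its symbols to
avoid $<$, conjoin ``$U\subseteq\omega$,'' and existentially quantify all
symbols but $<$. The result belongs to $\ESO(\kappa)$ iff
$\sigma\in\Thin(\kappa)$.

For (b), we must enumerate the complement of $\Thin(\kappa)$. If
$\kappa=\aleph_0$, it consists of the sentences with no infinite model, and
the completeness theorem applies. If $\kappa=\aleph_1$, let $\mathsf{Q}$ be
the quantifier ``there are uncountably many.'' By the downward
L\"owenheim--Skolem theorem, $\sigma\in\Thin(\aleph_1)$ iff
$\sigma\wedge\mathsf{Q}x\,(x=x)\wedge\neg\mathsf{Q}x\,Ux$ is satisfiable.
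\citet{V64} proved that the validities of first-order logic with $\mathsf{Q}$
are effectively enumerable.

Now let $\aleph_\omega\le\kappa\le\cc$. The argument for this case is that of
\citet{Sh49}; see also \citet[\S7.1]{BL}. We repeat it to display its
effectiveness. For $h\le\omega$, call sequences $(\eta_1,\dots,\eta_l)$ and
$(\nu_1,\dots,\nu_l)$ from $2^h$ \emph{similar} if there is a finite $m\le h$
such that $\eta_1\rs m,\dots,\eta_l\rs m$ are distinct and
$\eta_i\rs m=\nu_i\rs m$ for all $i$. Shelah's combinatorial theorem gives
the following.
\begin{quote}
Let the finite sequences from a set of size at least $\aleph_\omega$ be
colored with countably many colors, and let $h<\omega$. Then the set has
distinct members $a_\eta$, $\eta\in2^h$, such that
$(a_{\eta_1},\dots,a_{\eta_l})$ and $(a_{\nu_1},\dots,a_{\nu_l})$ have the
same color whenever $\bar\eta$ and $\bar\nu$ are similar.
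\end{quote}

Put $\sigma$ in universal Skolem form. For $h\le\omega$, take new constants
$c_\eta$, $\eta\in2^h$. Let $\Gamma_h$ consist of $\sigma$, the inequalities
between distinct new constants, and the sentences
\[
U(\tau(c_{\eta_1},\dots,c_{\eta_l}))\ \rightarrow\
\tau(c_{\eta_1},\dots,c_{\eta_l})=\tau(c_{\nu_1},\dots,c_{\nu_l})
\]
for all terms $\tau$ in the vocabulary of $\sigma$ and all similar
$\bar\eta,\bar\nu$. We claim that $\sigma\in\Thin(\kappa)$ iff $\Gamma_h$ is
consistent for every finite $h$. This suffices, since one can search for a
finite $h$ and a refutation of $\Gamma_h$.

Suppose that $\sigma$ has a thin model of size $\kappa$, and consider a
finite part of $\Gamma_h$, $h<\omega$. It involves finitely many terms
$\tau$. Color each tuple by listing the values at it of those terms that have
the appropriate arity, writing $*$ for any value outside $U$. There are
countably many colors, so Shelah's theorem provides interpretations of the
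constants. Thus $\Gamma_h$ is consistent.

Conversely, suppose that $\Gamma_h$ is consistent for all finite $h$. Any
finite part of $\Gamma_\omega$ becomes a part of some $\Gamma_h$ when its
indices are truncated at a large enough finite level. So $\Gamma_\omega$ has
a model. Since $\kappa\le\cc$, we can take the substructure generated by
$\kappa$ of the constants. It has size $\kappa$ and satisfies the universal
sentence $\sigma$. Each of its elements has the form
$\tau(c_{\eta_1},\dots,c_{\eta_l})$ with distinct $\eta_i$. If the element
lies in $U$, it is determined by $\tau$ and the finite strings $\eta_i\rs m$,
for any $m$ at which these strings are distinct. Hence the substructure is
thin.
\QED

\end{document}
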